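\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,cite}
\def\rbb{\mathbb{R}}
\def\cbb{\mathbb{C}}
\def\diag{{\rm diag}}
\def\Nmin{N_{\min}}
\def\Nrob{N_{\rm rob}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Order Bounds for Direct Coupling Coherent Quantum Observers of Higher Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many modes a closed, linear, direct coupling quantum observer needs in order to estimate all polynomials of degree at most $d$ in $m$ plant quadratures. The plant has zero Hamiltonian, and one quadrature is taken from each of its modes. The observer must leave these quadratures fixed, and its polynomial outputs must converge in time average from every initial state. The minimal number of modes is shown to be $\lceil (m+d-1)/2\rceil$ when $m>(d-1)^2$, and to equal $m$ if and only if $d\geq 2^{m-1}$. For observers whose averaged outputs remain independent of their own initial variables under small errors in the coupling gains, upper and lower bounds are given for all $m$ and $d$. A two mode example illustrates the results.
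\end{abstract}

\section{Introduction}\label{sec:intro}
A coherent quantum observer is a quantum system whose variables estimate those of a quantum plant without any measurement being made; see \cite{MJ12,VP13}. In the paper \cite{Pet14}, Petersen constructed such an observer using only a Hamiltonian coupling between two closed linear systems. This observer leaves one quadrature of each plant mode fixed and reproduces it in time average. Later papers treat observer networks, oscillatory plants and optical implementations \cite{Pet15,Pet17,PH15,PH16a}, as well as mean square optimal designs \cite{VP16,VP18}. The paper \cite{PH16b} considers the order of the observer, and shows that $\lceil m/2\rceil$ modes suffice for $m$ commuting quadratures.

In these papers, the estimated quantities are linear in the plant variables. However, \cite[Remark 3]{Pet14} compares the observer with a quantum measurement, and a measurement of commuting quadratures also gives access to their variances, correlations and higher moments. These cannot be obtained by averaging powers of the observer output, because the undamped oscillations of the observer then contribute to the average.

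In this paper, we keep the plant and the linear observer dynamics of \cite{Pet14}, and we allow polynomial outputs. We require the $m$ quadratures to remain fixed, and every polynomial of degree at most $d$ in them to be estimated from every initial state. The results are as follows.
\begin{itemize}
\item If $m>(d-1)^2$, the minimal number of observer modes is $\lceil (m+d-1)/2\rceil$. In this range, each further degree costs only half a mode, although the number of moments grows like $m^d$.
\item Fewer than $m$ modes suffice if and only if $d<2^{m-1}$.
\item Call the observer robust if small errors in the coupling gains do not bring its initial variables into the averaged outputs. The minimal number of modes of a robust observer exceeds $m/2$ by an amount between $(d-1)/18$ and $d/2$ when $d\leq m$. When $d/m\rightarrow\infty$, it is $m-(1+o(1))m/\log_2(d/m)$, up to rounding.
\end{itemize}
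The lower bounds allow any quadratic observer Hamiltonian and outputs of any degree. The upper bounds are attained with positive definite observer Hamiltonians and almost every coupling of the form used in \cite{Pet14}. The case $d=1$ gives the order found in \cite{PH16b}. We know of no earlier result on the order for $d\geq 2$.

The closest work on higher moments is \cite[Section III]{VP16}, which expresses the time averaged moments of a closed oscillator through resonances among its frequencies. Our starting point is the same expansion. Moments of an oscillator network are recovered from a single probe mode in \cite{MTPF16}, but there the probe has a known initial state and the coupling is varied in time. Our simplest quadratic outputs use the familiar device of correlating two noisy copies of a signal; e.g., see \cite{Men10}. The algebraic ideas which we borrow are credited where they are used.

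\section{Quantum Linear Systems and Polynomial Variables}
A closed linear quantum system has a vector $x$ of self-adjoint variables satisfying $[x_j,x_k]=2i\Theta_{jk}$, where
\[
\Theta=\diag(J,\ldots,J),\quad J=\left[\begin{array}{cc}0&1\\-1&0\end{array}\right].
\]
Its Hamiltonian is $\frac12x^TRx$ with $R$ real and symmetric, and its dynamics are $\dot x=Ax$ with $A=2\Theta R$; see \cite{JNP08,Pet14}.

For an ordinary polynomial $F$, we write $F(x)$ for the Weyl ordered operator, in which each monomial is averaged over all orderings of its factors. Every non-commutative polynomial in $x$ equals $F(x)$ for exactly one $F$, and it is formally self-adjoint exactly when $F$ is real; e.g., see \cite{Fol89}. Symmetrization is multilinear, and so it commutes with linear substitutions. Hence,
\begin{equation}\label{weyl}
F(x(t))=(F\circ e^{At})(x(0)).
\end{equation}
Limits of such operators will be limits of their coefficients as polynomials in $x(0)$. The degrees are bounded, and so this implies mean square convergence in every state with finite moments. By (\ref{weyl}), we may calculate these limits as if $x(0)$ were a vector of numbers.

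\section{Direct Coupling Observers of Higher Moments}
We consider the plant of \cite[Section IV]{Pet14}. It has $m\geq1$ modes, variables $x_p$, commutation matrix $\Theta_1$ and zero Hamiltonian. The quadratures of interest are $z_p=\beta^Tx_p$, where $\beta\in\rbb^{2m\times m}$ is block diagonal with non-zero $2\times1$ blocks. Thus, $\beta$ has rank $m$ and $\beta^T\Theta_1\beta=0$.

The observer has $N$ modes, variables $x_o$ and commutation matrix $\Theta_2$. The total Hamiltonian is
\[
x_p^TR_cx_o+\tfrac12x_o^TR_ox_o,
\]
where $R_c$ and $R_o=R_o^T$ are constant real matrices. Then $\dot z_p=2\beta^T\Theta_1R_cx_o$. The null space of $\beta^T\Theta_1$ has dimension $m$ and therefore equals the range of $\beta$. Hence, $z_p$ remains fixed if and only if
\begin{equation}\label{coupling}
R_c=\beta\alpha^T,\quad\alpha\in\rbb^{2N\times m}.
\end{equation}
In this case, we write $z=z_p(t)=z_p(0)$ and obtain
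\begin{equation}\label{obs}
\dot x_o=A_ox_o+2\Theta_2\alpha z,\quad A_o=2\Theta_2R_o.
\end{equation}

\begin{definition}\label{D1}
Let $d\geq1$ be an integer. The matrices $R_o$, $R_c$ define an {\em observer of degree $d$} if (\ref{coupling}) holds and, for each real polynomial $f$ of degree at most $d$, there is a real polynomial $F$, of any degree, such that
\begin{equation}\label{conv}
\lim_{T\rightarrow\infty}\frac1T\int_0^T\big(f(z_p(t))-F(x_o(t))\big)dt=0.
\end{equation}
The observer is {\em robust} if each $F$ can be chosen so that, when $\alpha$ is replaced by any sufficiently close real matrix, the time average of $F(x_o(t))$ still converges to some polynomial in $z$ alone.
\end{definition}

Let $\Nmin(m,d)$ be the least number of modes of an observer of degree $d$, and let $\Nrob(m,d)$ be the least number for a robust one. Clearly $\Nmin\leq\Nrob$. The observers of \cite{Pet14} are robust of degree one, since an error in $\alpha$ changes only their output gain.

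\begin{remark}
Condition (\ref{conv}) has an operational meaning. Suppose the observer is disconnected at a time chosen uniformly in $[0,T]$, and $F(x_o)$ is then measured once. As $T\rightarrow\infty$, the mean outcome tends to $\langle f(z)\rangle$ for every initial state with finite moments. One could instead apply $f$ to the time average of a linear output. That expression involves products of observer variables at different times, and forming it calls for a further memory or for continuous monitoring as in \cite{PH16a}. Such schemes are not considered here.
\end{remark}

\section{Constructing an Observer of Degree $d$}\label{sec:con}
In this section, we assume $R_o>0$. Then $A_o$ is similar to the non-singular real skew-symmetric matrix $2R_o^{1/2}\Theta_2R_o^{1/2}$. Hence, there are complex linear coordinates $(a_1,b_1,\ldots,a_N,b_N)$ for $x_o$ in which
\[
A_o=\diag(-i\omega_1,i\omega_1,\ldots,-i\omega_N,i\omega_N),\quad\omega_k>0.
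\]
We also assume that
\begin{equation}\label{nonres}
\sum_kj_k\omega_k\neq0\ \mbox{ for } j\in\mathbb{Z}^N,\ 0<\sum_k|j_k|\leq d.
\end{equation}
For example, one can take $R_o=\frac12\diag(\omega_1I_2,\ldots,\omega_NI_2)$ with $\omega_k=(d+1)^k$. Then $a_k=q_k+ip_k$ and $b_k=q_k-ip_k$, where $q_k,p_k$ are the variables of the $k$th observer mode.

\subsection{Harmonic outputs}
The solution of (\ref{obs}) is
\begin{equation}\label{sol}
x_o(t)=Lz+e^{A_ot}\eta,
\end{equation}
where $L=-R_o^{-1}\alpha$ and $\eta=x_o(0)-Lz$. Let $\mathcal{F}_d$ be the complex span of the monomials of degree at most $d$ which are divisible by none of $a_1b_1,\ldots,a_Nb_N$. These are the polynomials of degree at most $d$ annihilated by all of the operators
\[
\Delta_k=\partial_{a_k}\partial_{b_k},\quad k=1,\ldots,N.
\]
That is, they are harmonic in each mode separately.

Substitute (\ref{sol}) into one of these monomials and expand. By (\ref{nonres}), every term containing $\eta$ oscillates at a non-zero frequency. Hence, for every $\alpha$ and every $F\in\mathcal{F}_d$,
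\begin{equation}\label{mean}
\frac1T\int_0^TF(x_o(t))dt=F(Lz)+O(1/T).
\end{equation}
This is a form of the mean value property of harmonic functions. If $F(Lz)=f(z)$ is real, then the real part of $F$, as a polynomial in $x_o$, has the same limit. Therefore, we obtain a robust observer of degree $d$ whenever
\begin{itemize}
\item[(S)] the map $F\mapsto F(Lz)$ takes $\mathcal{F}_d$ onto the complex polynomials in $z$ of degree at most $d$.
\end{itemize}

From now on, we express $L$ in the coordinates $(a,b)$, so that it is a fixed invertible complex matrix times $\alpha$. Condition (S) says that some maximal minor of a matrix depending polynomially on $\alpha$ is non-zero. A non-zero complex polynomial is non-zero at almost every real point. Thus, if (S) holds for one complex $2N\times m$ matrix $L$, then it holds for almost every real $\alpha$.

We next put (S) in a dual form, using the classical method of apolarity; e.g., see \cite{IK99}. For $\xi=(u_1,v_1,\ldots,u_N,v_N)^T\in\cbb^{2N}$, define
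\begin{equation}\label{wy}
w(\xi)=L^T\xi,\quad y_k(\xi)=u_kv_k,\quad Z=\{\xi:y(\xi)=0\}.
\end{equation}
The set $Z$ is a union of $2^N$ coordinate subspaces. If $\xi\in Z$ and $j\leq d$, then $(\sum_k(u_ka_k+v_kb_k))^j$ belongs to $\mathcal{F}_d$ and is mapped to $(w(\xi)^Tz)^j$. Also, applying a non-zero linear functional on forms of degree $j$ to $(w^Tz)^j$ gives a non-zero form of degree $j$ in $w$. Hence, (S) follows from the condition
\begin{itemize}
\item[(V)] no non-zero homogeneous polynomial of degree at most $d$ vanishes on $L^TZ$.
\end{itemize}
If $N=m$, the choice $w(\xi)=(u_1,\ldots,u_m)$ gives $L^TZ=\cbb^m$, and (V) holds for every $d$.

\subsection{Reducing the number of modes}
We now satisfy (V) with $N<m$. The map $L^T$ is composed of an inner map on blocks of $n$ modes and an outer Vandermonde map across the blocks, in the manner of a concatenated code \cite{For66}. Fix an integer $n\geq1$ and let
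\begin{equation}\label{param}
M=2^n,\quad\rho=\left\lceil\frac{d}{M-1}\right\rceil-1,\quad
\sigma=\left\lfloor\frac{m-n\rho}{n+1}\right\rfloor.
\end{equation}
Then $d\leq(\rho+1)(M-1)$. Suppose $\sigma\geq1$. We use $B=\sigma+\rho$ blocks and $m-\sigma(n+1)-\rho n\geq0$ spare modes, which gives $N=m-\sigma$ modes in total.

On each block, the inner map $\cbb^{2n}\rightarrow\cbb^{n+1}$ is the matrix with columns $(1,j,\ldots,j^n)^T$, $j=1,\ldots,2n$. Any $n+1$ of these columns are independent. Hence, the $M$ coordinate subspaces on which all products $u_kv_k$ of the block vanish are mapped onto $M$ distinct hyperplanes. Let $G_j$ be the product of their defining linear forms in the $j$th block.

Choose coordinates on this copy of $\cbb^{n+1}$ as follows. The first coordinate $s_j$ is one of the factors of $G_j$. The axis of the second coordinate $h_j$ lies in the hyperplane $s_j=0$ and in none of the other hyperplanes. After rescaling $G_j$,
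\begin{equation}\label{lead}
G_j=s_jh_j^{M-1}+(\mbox{terms of lower degree in }h_j).
\end{equation}
Each spare mode contributes its coordinate $u_k$. Let $\zeta$ collect these spare coordinates and the remaining $n-1$ coordinates of each block. The image of $Z$ is then
\[
X=\{(s,h,\zeta):G_1=\cdots=G_B=0\}.
\]

The outer map is $(s,h,\zeta)\mapsto(Us,h,\zeta)$, where $U$ has columns $(1,j,\ldots,j^{\sigma-1})^T$, $j=1,\ldots,B$. Any $\sigma$ of these columns are independent. The target space has dimension $N+B-\rho=m$, and we take $L^T$ to be the composite map.

To verify (V), suppose that $P\neq0$ has degree at most $d$ and that $\tilde P=P(Us,h,\zeta)$ vanishes on $X$. Note that $\tilde P\neq0$ since $U$ is onto. The $G_j$ are square-free and involve disjoint sets of variables, and so they generate the ideal of all polynomials vanishing on $X$.

Use a monomial order which first compares the total degree in $h$. By (\ref{lead}), the leading monomials $s_jh_j^{M-1}$ are pairwise coprime, and therefore the $G_j$ form a Gr\"obner basis; see \cite[Chapter 2]{CLO}. The division algorithm gives $\tilde P=\sum_jW_jG_j$, where no summand has larger degree in $h$ than $\tilde P$. Hence, the part of $\tilde P$ of top degree in $h$ lies in the ideal generated by the monomials $s_jh_j^{M-1}$.

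Let $h^\gamma P_\gamma(Us,\zeta)$, with $P_\gamma\neq0$, be the sum of the terms in this top part having a given exponent $\gamma$ of $h$. Let $S=\{j:\gamma_j\geq M-1\}$. We have shown that
\begin{equation}\label{van}
P_\gamma(Us,\zeta)=0\ \mbox{ whenever } s_j=0\mbox{ for all }j\in S.
\end{equation}
If $|S|\leq\rho$, then at least $\sigma$ columns of $U$ are indexed outside $S$. They span $\cbb^\sigma$, and (\ref{van}) gives $P_\gamma=0$. If $|S|\geq\rho+1$, then $h^\gamma$ has degree at least $(\rho+1)(M-1)\geq d$. Then $P_\gamma$ is constant, and (\ref{van}) again gives $P_\gamma=0$. Both cases are contradictions, and so (V) holds. This proves the following theorem.

\begin{theorem}\label{T1}
Let $m,d,n$ be positive integers, define $\sigma$ by (\ref{param}), and let $N=m-\max\{\sigma,0\}$. For every $2N\times2N$ matrix $R_o>0$ satisfying (\ref{nonres}) and almost every $\alpha\in\rbb^{2N\times m}$, the matrices $R_o$ and $R_c=\beta\alpha^T$ define a robust observer of degree $d$. Its outputs can be chosen to have degree at most $d$ and time averaged error $O(1/T)$.
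\end{theorem}

\section{Lower Bounds on the Number of Observer Modes}
We now allow $R_o$ to be any real symmetric matrix. Without robustness, an output satisfying (\ref{conv}) need not be harmonic, and so a count of harmonic polynomials is not enough. Instead, we show that every estimated polynomial $f$ satisfies a differential equation which does not depend on the output.

\subsection{A necessary condition}\label{sec:nec}
Since $A_o\Theta_2+\Theta_2A_o^T=0$, the non-zero eigenvalues of $A_o$ can be listed with algebraic multiplicity as $\pm\lambda_1,\ldots,\pm\lambda_\nu$, where $\nu\leq N$. Write $\cbb^{2N}=E_0\oplus E_1$, where $E_0$ is the generalized null space and $E_1$ is the sum of the other generalized eigenspaces. Let $\Pi_1$ be the projection onto $E_1$ along $E_0$, let $A_1$ be the restriction of $A_o$ to $E_1$, and let
\begin{equation}\label{Lgen}
L=-2A_1^{-1}\Pi_1\Theta_2\alpha.
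\end{equation}
Choose a basis of generalized eigenvectors for $E_1$, with coordinates $a_k$, $b_k$ belonging to $\lambda_k$, $-\lambda_k$. We define $\Delta_k$, $w$, $y$ and $Z$ as before, with $\nu$ in place of $N$. For $R_o>0$, this agrees with the notation of Section \ref{sec:con}.

Write $x_o=\chi+Lz+\eta$ with $\chi\in E_0$ and $\eta\in E_1$. By (\ref{obs}), the pair $(z,\chi)$ obeys a nilpotent linear system and $\dot\eta=A_1\eta$. Let $\mathcal{D}$ denote the time derivative acting on polynomials in $(z,\chi,\eta)$. By the Leibniz rule, each monomial is a generalized eigenvector of $\mathcal{D}$, with eigenvalue equal to the sum of the eigenvalues of its factors. Let $\Pi$ delete all monomials for which this sum is non-zero. Then $\Pi$ commutes with $\mathcal{D}$.

Suppose (\ref{conv}) holds, and let $\Phi=F(\chi+Lz+\eta)$. Applying $\Pi$, we obtain
\[
\lim_{T\rightarrow\infty}\frac1T\int_0^Te^{\mathcal{D}t}\Pi\Phi\,dt=f.
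\]
A power of $\mathcal{D}$ annihilates $\Pi\Phi$. Hence, the expression under the limit is a polynomial in $T$ with constant term $\Pi\Phi$, and its convergence forces
\begin{equation}\label{proj}
\Pi\Phi=f.
\end{equation}
Now put $\chi=0$ and let $F_1$ be the restriction of $F$ to $E_1$. The monomials $\prod_k(a_kb_k)^{\gamma_k}$ in the coordinates of $\eta$ have eigenvalue zero. Comparing their Taylor coefficients in (\ref{proj}) gives
\begin{equation}\label{nec}
F_1(Lz)=f(z),\quad(\Delta^\gamma F_1)(Lz)=0\ \mbox{ for }\gamma\neq0,
\end{equation}
where $\Delta^\gamma=\prod_k\Delta_k^{\gamma_k}$.

We call a polynomial $Q(w,y)$ an {\em obstruction of degree $D$} if $Q(w(\xi),y(\xi))\equiv0$ and $P(w)=Q(w,0)$ is a non-zero form of degree $D$. In the first identity, replace $u_k$ by $\partial_{a_k}$ and $v_k$ by $\partial_{b_k}$. Apply the resulting zero operator to $F_1$ and evaluate at $Lz$. The chain rule turns $w_j$ into $\partial_{z_j}$, and by (\ref{nec}) every term containing $y$ vanishes. Hence,
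\begin{equation}\label{pde}
P(\partial_z)f=0.
\end{equation}
This fails for $f=z^\gamma$ if $w^\gamma$ occurs in $P$. Thus, an observer of degree $d$ has no obstruction of degree at most $d$.

If $L$ has rank less than $m$, then a linear relation among the $w_j$ is an obstruction of degree one. In particular, every observer satisfies $2N\geq m$. In the next two subsections, we assume that $L$ has rank $m$.

\subsection{An obstruction of low degree}\label{sec:low}
Let $r=2\nu-m\geq0$ and suppose $m>(r+1)^2$. We construct an obstruction of degree at most $r+2$ by linearization, as in classical elimination theory.

Complete $w$ to linear coordinates $(w,\tau)$ for $\xi$, with $\tau\in\cbb^r$. There are $r(r+1)/2$ quadratic monomials in $\tau$, and our assumption gives $\nu\geq r(r+1)/2+r+1$. Hence, there are $r+1$ independent linear combinations of the $y_k$ in which none of these monomials occurs. That is, there is a constant $(r+1)\times\nu$ matrix $C$ of full row rank such that
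\begin{equation}\label{lin}
Cy(\xi)=\Gamma(w)\tau+g(w).
\end{equation}
Here $\Gamma$ is an $(r+1)\times r$ matrix of linear forms and $g$ is a vector of quadratic forms.

We claim that $g$ is not in the column span of $\Gamma$ over the field $\cbb(w)$. If it were, then for all $w$ outside a hypersurface, some $\tau$ would make (\ref{lin}) vanish. The variety $\{\xi:Cy(\xi)=0\}$ would then have dimension at least $m$. However, each fiber of $y$ is a product of $\nu$ curves, and the null space of $C$ has dimension $\nu-r-1$. This variety therefore has dimension at most $2\nu-r-1=m-1$, which proves the claim.

Let $\Gamma_0$ consist of $r_0\leq r$ columns forming a basis for the column span of $\Gamma$ over $\cbb(w)$. By the claim, there is a set $I$ of $r_0+1$ rows on which $[\Gamma_0\ \ g]$ has non-zero determinant. Define
\[
Q(w,y)=\det\,[\,\Gamma_0(w)\quad g(w)-Cy\,]_I.
\]
By (\ref{lin}), substituting $y=y(\xi)$ makes the last column $-\Gamma(w)\tau$, and the determinant vanishes. Also, $Q(w,0)$ is a non-zero form of degree $r_0+2\leq r+2$, as required.

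\subsection{An obstruction for every observer with fewer than $m$ modes}\label{sec:high}
Now suppose only that $\nu<m$. We construct an obstruction of degree at most $2^\nu$. The degree estimate is a homogeneous case of Perron's theorem on algebraic dependence \cite{Plo05}, and we include its proof. The additional point is that the relation must survive the substitution $y=0$.

The polynomials $y_1,\ldots,y_\nu$ are algebraically independent, and $m+\nu>2\nu$. Hence, there is a least $j\geq1$ such that $w_1,\ldots,w_j,y_1,\ldots,y_\nu$ are algebraically dependent. Extend $w_1,\ldots,w_{j-1},y_1,\ldots,y_\nu$ to a transcendence basis of $\cbb(\xi)$ by adding components of $\xi$. Including $w_j$, we then have $\nu+1$ linear forms and $\nu$ quadratic forms.

Give these forms the weights one and two, respectively. Their relations form a weighted homogeneous prime ideal of height one. This ideal is generated by a single weighted homogeneous polynomial $Q$, of weight $D$ say. Since $Q$ divides a non-zero relation among $w_1,\ldots,w_j,y$, it involves only these variables. The graded algebra generated by the $2\nu+1$ forms lies in $\cbb[\xi]$. Comparing Hilbert series, we obtain
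\[
\frac{1-s^D}{(1-s)^{\nu+1}(1-s^2)^\nu}\leq\frac{1}{(1-s)^{2\nu}},\quad0<s<1.
\]
Hence, $(1-s^D)/(1-s)\leq(1+s)^\nu$. Letting $s\rightarrow1$ gives $D\leq2^\nu$.

It remains to show that $Q(w,0)\not\equiv0$. Write $\hat w=(w_1,\ldots,w_j)$. The set $\{Q=0\}\subset\cbb^{j+\nu}$ is the Zariski closure of the image of $\xi\mapsto(\hat w(\xi),y(\xi))$. For the image of a complex polynomial map, the Zariski and Euclidean closures coincide; e.g., see \cite{Mum76}. Thus, if $Q(w,0)\equiv0$, then for every $c\in\cbb^j$ there is a sequence of points $\xi$ with $\hat w(\xi)\rightarrow c$ and $y(\xi)\rightarrow0$.

For each $k$, set to zero whichever of $u_k,v_k$ has smaller modulus. This moves $\xi$ into $Z$ through a distance of at most $(\sum_k|y_k(\xi)|)^{1/2}$, which tends to zero. Hence, $c$ lies in the closure of $\hat w(Z)$. This set is a finite union of subspaces and $c$ is arbitrary, so one of these subspaces equals $\cbb^j$.

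After exchanging the names of $u_k$ and $v_k$ where necessary, $\hat w$ maps $\{v=0\}$ onto $\cbb^j$. At the point $u=(1,\ldots,1)$, $v=0$, we have $dy_k=dv_k$. The Jacobian of $(\hat w,y)$ therefore has rank $j+\nu$ at this point, which contradicts algebraic dependence. Thus, $Q$ is an obstruction of degree $D\leq2^\nu$.

\subsection{The minimal number of modes}\label{sec:min}
First suppose $m>(d-1)^2$ and $2N<m+d-1$. Either $L$ has rank less than $m$, or $0\leq r\leq d-2$ and Subsection \ref{sec:low} applies. In both cases, there is an obstruction of degree at most $d$. On the other hand, Theorem \ref{T1} with $n=1$ has $\rho=d-1$ and gives a robust observer with
\begin{equation}\label{n1}
N=m-\left\lfloor\frac{m-d+1}{2}\right\rfloor=\left\lceil\frac{m+d-1}{2}\right\rceil
\end{equation}
whenever $d\leq m$. This includes the range $m>(d-1)^2$.

Next suppose $d\geq2^{m-1}$ and $N<m$. Either $L$ has rank less than $m$, or Subsection \ref{sec:high} applies. Again, there is an obstruction of degree at most $d$. Theorem \ref{T1} always gives $N\leq m$. If $d<2^{m-1}$, then the choice $n=m-1$ gives $\rho=0$, $\sigma=1$ and $N=m-1$. We have now proved our main result.

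\begin{theorem}\label{T2}
For the plant and observers of Definition \ref{D1}, the following statements hold.
\begin{itemize}
\item[(i)] If $m>(d-1)^2$, then
\[
\Nmin(m,d)=\Nrob(m,d)=\left\lceil\frac{m+d-1}{2}\right\rceil.
\]
\item[(ii)] If $d\geq2^{m-1}$, then $\Nmin(m,d)=\Nrob(m,d)=m$. If $d<2^{m-1}$, then both numbers are at most $m-1$.
\end{itemize}
\end{theorem}

\begin{remark}
The examples in \cite{Pet14,PH16b} use $R_o=I$. With this choice, degree two already requires $m$ modes. Indeed, all the $\lambda_k$ can be taken equal, and (\ref{proj}) gives $(\partial_{a_j}\partial_{b_k}F)(Lz)=0$ for all $j,k$. If $N<m$, there are non-zero $c,c'\in\cbb^m$ such that $Lc$ has only $a$ components and $Lc'$ has only $b$ components. Every estimated $f$ then satisfies $(c^T\partial_z)(c'^T\partial_z)f=0$. Thus, the saving in Theorem \ref{T2} relies on detuning the observer modes from one another.
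\end{remark}

\subsection{Robust observers of arbitrary degree}
For a robust observer, $(\Delta_kF_1)(Lz)=0$ holds for all $\alpha$ in an open set, by (\ref{nec}). Fix a real $z\neq0$. Then $\alpha z$ ranges over an open subset of $\rbb^{2N}$. By (\ref{Lgen}), the polynomial $(\Delta_kF_1)\circ(-2A_1^{-1}\Pi_1\Theta_2)$ vanishes on this subset, and hence on $\cbb^{2N}$. The linear map here is onto $E_1$, and so $\Delta_kF_1\equiv0$.

When $f$ has degree at most $d$, we may discard the terms of $F_1$ of degree above $d$ without changing $F_1(Lz)=f(z)$. Since $\nu\leq N$, comparing dimensions gives
\begin{equation}\label{count}
\binom{m+d}{d}\leq\dim\mathcal{F}_d,
\end{equation}
where $\mathcal{F}_d$ is formed with $N$ modes. We apply this with $N=\Nrob(m,d)$, for which $m/2\leq N\leq m$.

First let $2\leq d\leq m$. Adjoin one extra variable to $(a,b)$, and let $H_k(j)$ count the monomials of degree exactly $j$ which are divisible by none of $a_1b_1,\ldots,a_kb_k$. Then $H_0(d)=\binom{2N+d}{d}$, $H_N(d)=\dim\mathcal{F}_d$, and
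\[
H_{k+1}(d)=H_k(d)-H_k(d-2).
\]
Let each monomial counted by $H_k(j)$ assign to its quotient by a variable a weight equal to the exponent of that variable. It assigns a total weight of $j$. Each quotient is counted by $H_k(j-1)$ and receives a total weight of at most $(j-1)+(2N+1)$. Hence, $jH_k(j)\leq(2N+j)H_k(j-1)$. Using this twice gives
\[
H_k(d-2)\geq\varepsilon H_k(d),\quad\varepsilon=\frac{d(d-1)}{(2N+d)^2}.
\]
Therefore, $H_N(d)\leq(1-\varepsilon)^NH_0(d)$, and (\ref{count}) implies
\[
1\leq(1-\varepsilon)^N\prod_{j=m+1}^{2N}\left(1+\frac dj\right)\leq e^{-N\varepsilon+(2N-m)d/m}.
\]
It follows that
\[
2N-m\geq\frac{(d-1)mN}{(2N+m)^2}\geq\frac{d-1}{9},
\]
since $9mN-(2N+m)^2=(4N-m)(m-N)\geq0$. This bound also holds for $d=1$. An upper bound is given by (\ref{n1}).

Now let $d\geq m$ and $\ell=\log_2(2+2d/m)\geq2$. Each monomial in $\mathcal{F}_d$ uses at most one variable from each mode, and so $\dim\mathcal{F}_d\leq2^N\binom{N+d}{d}$. By (\ref{count}),
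\[
\left(1+\frac dm\right)^{m-N}\leq\prod_{j=N+1}^m\left(1+\frac dj\right)\leq2^N.
\]
Multiplying by $2^{m-N}$ and taking logarithms gives $(m-N)\ell\leq m$.

In the other direction, take $n=\lceil\ell+2\log_2\ell\rceil+4$ in Theorem \ref{T1}. Then $2^n-1\geq32\ell^2d/m$, and so $\rho\leq m/(32\ell^2)$. Also, $2\log_2\ell\leq3\ell/2$ and $6\leq3\ell$ give $n+1\leq11\ell/2$. Hence, $n(n+2)\leq32\ell^2$ and $n\rho\leq m/(n+2)$. By (\ref{param}), $\sigma\geq\lfloor m/(n+2)\rfloor$. These estimates give the following theorem.

\begin{theorem}\label{T3}
For robust observers with $1\leq d\leq m$,
\[
\frac m2+\frac{d-1}{18}\leq\Nrob(m,d)\leq\frac m2+\frac d2.
\]
For $d\geq m$ and $\ell=\log_2(2+2d/m)$,
\[
\left\lfloor\frac{m}{\ell+2\log_2\ell+7}\right\rfloor\leq m-\Nrob(m,d)\leq\frac m\ell.
\]
\end{theorem}

\subsection{Initial states which the observer cannot distinguish}
For $R_o>0$, we now show that the lower bounds of Theorem \ref{T2} are not caused by our choice of polynomial outputs or uniform time averages. Suppose $Q$ is an obstruction of degree $D\leq d$. Scale it so that some monomial $w^\gamma$ has coefficient one in $Q(w,0)$.

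Complete $(z,\eta)$ to real linear coordinates on the classical phase space $\rbb^{2m+2N}$. For $\theta\in\rbb^{2N}$ and $t\geq0$, let $\phi_{t,\theta}$ be the function $\exp(i\theta^Tx_o(t))$ on this space, with $x_o(t)$ given by (\ref{sol}). Define $\xi$ by $i\theta^Tx_o=\sum_k(u_ka_k+v_kb_k)$, and let $\Delta_k$ act on $\eta$. The factors $e^{-i\omega_kt}$ and $e^{i\omega_kt}$ cancel, and so
\[
\partial_{z_j}\phi_{t,\theta}=w_j(\xi)\phi_{t,\theta},\quad
\Delta_k\phi_{t,\theta}=y_k(\xi)\phi_{t,\theta}.
\]
Hence, $Q(\partial_z,\Delta)$ annihilates every $\phi_{t,\theta}$. This family is closed under complex conjugation. Therefore, it is also annihilated by the operator $\mathcal{K}$ obtained by taking the real parts of the coefficients of $Q(\partial_z,\Delta)$ in real coordinates.

Choose a smooth, compactly supported real function $\psi$ with integral one. Let $\mu=\mathcal{K}^*\psi$, where $\mathcal{K}^*$ is the formal adjoint. Integration by parts gives
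\begin{equation}\label{signed}
\int\mu\,\phi_{t,\theta}=0,\quad\int\mu\,(z^\gamma+f_0(z))=\gamma!
\end{equation}
for every real polynomial $f_0$ of degree less than $D$. Thus $\mu\neq0$, and taking $\theta=0$ shows that its positive and negative parts have equal mass. Normalize these two parts, and use them as probability densities for the mean vector of a coherent state of the augmented system.

In a coherent state, the expectation of the operator $\exp(i\theta^Tx_o(t))$ is $\phi_{t,\theta}$ evaluated at the mean, multiplied by a factor independent of the mean. By (\ref{signed}), the two mixtures give the same observer characteristic function at each time, and hence the same observer state. Similarly, the expectation of $z_p^\gamma$ in a coherent state is $z^\gamma$ plus a fixed polynomial in $z$ of lower degree, evaluated at the mean. By (\ref{signed}), this moment differs between the two mixtures. Together with the obstructions found in Subsection \ref{sec:min}, this proves the following theorem.

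\begin{theorem}\label{T4}
Let $R_o>0$ and $R_c=\beta\alpha^T$. Suppose that either $m>(d-1)^2$ and $2N<m+d-1$, or $d\geq2^{m-1}$ and $N<m$. Then there are two initial states of the augmented system which give the same reduced observer state at every $t\geq0$, but which differ in a joint moment of $z_p$ of degree at most $d$. Both are mixtures of coherent states, in which the plant and observer may be classically correlated.
\end{theorem}

\section{An Example of a Two Mode Observer for a Three Mode Plant}
We first return to the one mode example of \cite{Pet14}, in which $z=q_p$, $R_o=I$ and $\alpha=[-1\ \ 0]^T$. The time average of $q_o(t)^2$ converges to
\[
q_p^2+\tfrac12(q_o(0)-q_p)^2+\tfrac12p_o(0)^2,
\]
which depends on the initial observer variables. In contrast, the time average of the harmonic output $q_o^2-p_o^2$ converges to $q_p^2$.

Now let $m=3$, $N=2$, $x_o=(q_1,p_1,q_2,p_2)^T$ and
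\[
R_o=\diag(1,1,3,3),\quad
\alpha=-\left[\begin{array}{ccc}1&0&0\\0&0&1\\0&3&0\\0&0&3\end{array}\right].
\]
The frequencies are $2$ and $6$, and (\ref{nonres}) holds with $d=3$. The observer oscillates about the point $(z_1,z_3,z_2,z_3)^T$. Writing $\delta_k=u_k-v_k$, we have
\[
w_1=u_1+v_1,\quad w_2=u_2+v_2,\quad w_3=i(\delta_1+\delta_2).
\]
Hence, $L^TZ$ consists of the four planes $w_3=\pm iw_1\pm iw_2$. No non-zero form of degree at most three vanishes on four distinct planes, and so this observer is robust of degree three. Some of its outputs are as follows, with Weyl ordering understood:
\[
\begin{array}{c|c}
f&F\\ \hline
z_1z_2,\ z_1z_3,\ z_2z_3&q_1q_2,\ q_1p_2,\ p_1q_2\\
z_3^2&p_1p_2\\
z_k^2\ (k=1,2)&q_k^2-p_k^2+p_1p_2\\
z_3^3&\frac32(p_1^2-q_1^2)p_2-\frac12(p_1^3-3q_1^2p_1)
\end{array}
\]
Substituting $\delta_k^2=w_k^2-4y_k$ into the identity
\[
(w_3^2+\delta_1^2+\delta_2^2)^2-4\delta_1^2\delta_2^2=0
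\]
gives an obstruction containing $w_3^4$. By (\ref{pde}), no polynomial output of this observer estimates $z_3^4$. Theorem \ref{T2}(ii) shows that every other two mode observer also fails at degree four. The example also shows that Theorem \ref{T2}(i) needs some restriction on $m$, since its formula would give three modes for $m=d=3$.

\section{Conclusions}
We have studied the extension of the observer of \cite{Pet14} from plant quadratures to polynomials in those quadratures. For a plant with zero Hamiltonian and closed linear observers which leave the quadratures fixed, the minimal number of modes was found when $m>(d-1)^2$. Also, $2^{m-1}$ was shown to be the first degree at which $m$ modes are necessary. For robust observers, two-sided bounds were obtained at all degrees.

The exact number of modes at intermediate degrees is not determined in general, and we do not know whether an observer which is not robust can violate the lower bounds of Theorem \ref{T3}. Our results also concern only the bias of the estimates. It would be useful to know how much the variance of a single measurement must increase when the number of modes is reduced.

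\end{document}
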